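# Streaming Space Complexity of Functions of One Variable on Stochastic and Random-Order Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to approximate $\sum_j g(f_j)$, where $f$ is the frequency vector of a stream whose order is random. For streams of independent samples and algorithms that succeed with high probability, we determine the space complexity of **every** nonnegative $g$ with $g(0)=0$. The answer is an explicit formula. It covers one pass and any constant number of passes, and it is tight up to polylogarithmic factors and the dependence on the accuracy. For a worst-case frequency vector in random order, we obtain matching bounds for every function without deep, narrow dips. This includes all polynomially bounded monotone functions.

The resulting zero-one laws differ from those for adversarial order. For example, there is an increasing function that takes polylogarithmic space in one random-order pass, but polynomial space in any constant number of adversarial passes.

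## 1 Introduction

Alon, Matias and Szegedy [1] asked which functions of a frequency vector can be approximated in small space. For sums $\sum_j g(f_j)$ over adversarially ordered streams, the monotone case was settled by Braverman and Ostrovsky [11] and by Braverman and Chestnut [9]. Braverman, Chestnut, Woodruff and Yang [10] then treated all functions outside a class that they call nearly periodic. Two passes and sub-polynomial space suffice exactly when $g$ is *slow-jumping* (it grows at most quadratically at every scale) and *slow-dropping* (it never falls by a polynomial factor). One pass also requires a local condition, *predictability*. Sketches for many nearly periodic functions were found later [23, 24].

Many streams are not ordered by an adversary. The two standard models for them are random order and independent samples, and in these models work has concentrated on the moments $F_q=\sum_j f_j^q$. A long line of lower bounds [13, 2, 14], completed by Lovett and Zhang [22] and by Braverman, Garg, Li, Wang, Woodruff and Zhang [6], shows that $F_q$ still needs $\Omega(n^{1-2/q})$ bits for $q>2$. Algorithmic work has addressed logarithmic factors, the dependence on the accuracy, and very long streams [12, 25, 18]. To our knowledge, neither model had a characterization of the tractable functions, even among monotone ones.

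The moments suggest that the adversarial law might carry over. We show that all three of its conditions change, and we determine the space complexity as well as the tractable class. The bounds come from one expression. Suppose we must find an item of frequency $x$ and count it to within $r$, where $1\le r\le\sqrt x$. Up to logarithmic factors, each other item of expected frequency $\lambda$ then costs

$$\frac{\lambda}{\lambda+r^2(\sqrt x-\sqrt\lambda)^2}$$

units of memory. We give an algorithm with this cost and prove that it is optimal. The needle problem of [22, 6] corresponds to $\lambda<1<x$ and $r=\sqrt x$. Our lower bound also covers items that are rarer than the background, items that are about as frequent, and exact counting.

### 1.1 Applications

The following consequences are verified in Section 4.7. They concern constant accuracy and streams of known length at most $m$ over $[n]$.

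- **Random order can beat many passes.** The increasing function $x^{3/2+\frac12\sin(2\ln\ln x)}$ takes polylogarithmic space in one random-order pass. In adversarial order it is intractable for any constant number of passes.
- **Oscillation has a threshold.** Let $0<q\le2$ and $0<\beta\le1$. The function $x^q(2+\sin x^\beta)$ is tractable in one random-order pass if and only if $q+2\beta\le3$. None of these functions is predictable. The example $(2+\sin\sqrt x)x^2$, shown in [10] to be intractable in one adversarial pass, lies exactly on the threshold.
- **New tight exponents.** In one random-order pass, $(2+\sin x)x^2$ takes $\tilde\Theta(\sqrt{\min\{n,m\}})$ bits. The negative moment $x^{-q}$ takes $\tilde\Theta(\min\{n,m^{q/(1+q)}\})$ bits in any constant number of random-order passes.

### 1.2 Problem Definition

Fix $n,m\ge2$ and $0<\epsilon\le1/5$. Let $g:\mathbb Z_{\ge0}\to[0,\infty)$ have $g(0)=0$ and be nonzero somewhere on $[m]$. A stream is a sequence of $T\le m$ items from $[n]$, and $f_j$ is the number of occurrences of $j$. The algorithm is told $T$, reads the stream $p$ times in the same order, and must output a number in $(1\pm\epsilon)g(f)$, where $g(f)=\sum_jg(f_j)$.

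- In the **random-order model**, $f$ is arbitrary and the order is uniformly random. The algorithm must succeed with probability $2/3$. We write $s^{\rm ro}_p$ for the least space that suffices.
- In the **stochastic model**, the items are independent samples from an arbitrary unknown distribution on $[n]$. The algorithm must succeed with probability $1-1/(10m)$. We write $s^{\rm iid}_p$ for the least space that suffices.

Space is the number of bits, at least one, kept between items. An algorithm may depend on $g,n,m,\epsilon$, and running time is not counted. Our algorithms store their random seeds. Our lower bounds allow free access to a random string and to the current position.

### 1.3 Organization

Section 2 states the theorems and Section 3 collects tools. Section 4 contains the algorithms, the lower bounds and the zero-one laws. Section 5 discusses the functions whose random-order complexity remains open. The appendix proves the information-theoretic statement behind the lower bounds.

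## 2 Our Results

For $x$ with $g(x)>0$, define

$$r_\epsilon(x)=\min\{|z-x|:\ z\in\mathbb Z_{\ge0},\ |g(z)-g(x)|>\epsilon g(x)\}.$$

Let $R_1(x)=\min\{x,r_\epsilon(x)^2\}$ and $R_2(x)=x$. The subscript $a\in\{1,2\}$ will be the number of passes. For real $\lambda\ge0$, put

$$\psi_a(x,\lambda)=\frac{\lambda}{\lambda+R_a(x)(\sqrt x-\sqrt\lambda)^2}.$$

Next we count how many background items can accompany an item of frequency $x$ without outweighing it. Let $Z_\lambda$ be Poisson with mean $\lambda$, and define

$$A(x,y)=\min\Big\{n,\frac my,\frac{g(x)}{g(y)}\Big\},\qquad \bar A(x,\lambda)=\min\Big\{n,\frac m\lambda,\frac{g(x)}{\mathbb E\min\{g(x),g(Z_\lambda)\}}\Big\}.$$

Our parameters are

$$\Lambda_a=\max_{x,\ y\in[m]}A(x,y)\,\psi_a(x,y),\qquad \bar\Lambda_a=\sup_{x,\ \lambda>0}\bar A(x,\lambda)\,\psi_a(x,\lambda),$$

where $x$ ranges over the elements of $[m]$ with $g(x)>0$. Both are at least $1$. For $a=1$ they depend on the accuracy, which we show as an argument.

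Let $W$ be the ratio of the largest to the smallest positive value of $g$ on $[m]$. Throughout, $L$ is any even integer with $L\ge C_0\ln(nmW/\epsilon)$, where $C_0$ is a large absolute constant.

**Theorem 1 (Stochastic streams).** *For every $g$,*

$$\Omega\big(\epsilon L^{-5}\bar\Lambda_1(4\epsilon)\big)\le s_1^{\rm iid}\le O\big(\epsilon^{-2}L^{12}\bar\Lambda_1(\epsilon/4)\big).$$

*For every $p\ge2$,*

$$\Omega\big(\epsilon L^{-5}\bar\Lambda_2/p\big)\le s_p^{\rm iid}\le O\big(\epsilon^{-2}L^{12}\bar\Lambda_2\big).$$

The *window* of a real number $\lambda\ge1$ is the set of integers $z\ge0$ with $|\sqrt z-\sqrt\lambda|\le\sqrt L$. The *notch depth* $D\in[1,\infty]$ is the least number such that every $y\in[m]$ lies in some window on which $g\le Dg(y)$.

Taking a window that starts or ends at $y$ shows that $D=1$ if $g$ is nonincreasing on the positive integers, and that $D\le g(4L)/g(1)$ if $g$ is nondecreasing. In the second case, small $y$ use the window of $\lambda=1$.

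**Theorem 2 (Random-order streams).** *For every $g$, the lower bounds of Theorem 1 hold for $s_p^{\rm ro}$, and the upper bounds hold for $s_p^{\rm ro}$ with $\Lambda_a$ in place of $\bar\Lambda_a$. Moreover, $\Lambda_a=O(DL^3\bar\Lambda_a)$.*

### Zero-One Laws

Let $\mathcal G$ be the class of polynomially bounded functions: $g(0)=0$ and, for some $C$, $C^{-1}x^{-C}\le g(x)\le Cx^C$ for all $x\ge1$. Call $g$ *$p$-pass tractable* if the space is $n^{o(1)}$ for $m=n$ and every fixed $\epsilon$. By monotonicity in $n$ and $m$, this is the same as space $(nm)^{o(1)}$ for all $n$ and $m$.

Call $g$ *notch-free* if every $y\geq1$ lies in an interval of length $\sqrt y\ln y$ on which $g\le y^{o(1)}g(y)$. Functions that are monotone on the positive integers are notch-free, and so are all slow-dropping functions.

Below, a factor $(x+y)^{o(1)}$ means a factor $C_\alpha(x+y)^\alpha$ for every $\alpha>0$. For $a=1$, each condition is required for every fixed $\epsilon$.

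**Theorem 3 (Random-order zero-one law).** *Let $a\in\{1,2\}$. A function $g\in\mathcal G$ is notch-free and $a$-pass tractable in random order if and only if*

$$\frac{g(x)}{g(y)}\le(x+y)^{o(1)}\Big(1+\frac{R_a(x)}y(\sqrt x-\sqrt y)^2\Big)\quad\text{for all integers }x,y\ge1.\tag{1}$$

**Theorem 4 (Stochastic zero-one law).** *Let $a\in\{1,2\}$. A function $g\in\mathcal G$ is $a$-pass tractable on stochastic streams if and only if (1) holds for all integers $x\ge1$ and reals $y\ge1$, with $g(y)$ replaced by $\mathbb E\,g(Z_y)$.*

In both laws, any constant number of passes greater than two gives the same class as two passes. For functions that are roughly constant on each scale, the two-pass law has a simple form.

**Corollary 5.** *Let $g\in\mathcal G$ satisfy $g(z)\le y^{o(1)}g(y)$ whenever $y/4\le z\le4y$. Then $g$ is 2-pass tractable in random order if and only if some concave nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ satisfies, for all integers $x\ge1$,*

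$$x^{-o(1)}\varphi(x)\le g(x)\le x^{1+o(1)}\varphi(x).$$

Such a function may therefore move freely within a band of multiplicative width $x$, for instance between $1$ and $x$, or between $x$ and $x^2$.

## 3 Preliminaries

Let $Y$ be Poisson, hypergeometric, or a sum of independent $[0,1]$-valued variables. The Chernoff–Hoeffding bounds [19], together with $z\ln(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$, give

$$\Pr\big(|\sqrt Y-\sqrt{\mathbb EY}|>\sqrt L\big)\le2e^{-L}.\tag{2}$$

Outside this event, each of $Y$ and $\mathbb EY$ is at most twice the other plus $2L$. For a sum of $L$-wise independent $[0,1]$-valued variables, the bound of Bellare and Rompel [5] gives

$$\Pr\big(|Y-\mathbb EY|>3(\sqrt{L\,\mathbb EY}+L)\big)\le8e^{-L}.\tag{3}$$

"With high probability" means with failure probability at most $(nmL)^{O(1)}e^{-L}$, which is below $1/(10m)$.

We use three standard estimates of point probabilities. A binomial, Poisson or hypergeometric variable with variance $v$ takes each value with probability $O(v^{-1/2})$. A Poisson variable with mean $\mu\ge1$ takes each integer value within $\sqrt\mu$ of $\mu$ with probability $\Omega(\mu^{-1/2})$. A binomial variable with integer mean $k\ge1$ equals $k$ with probability $\Omega(k^{-1/2})$.

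**Lemma 6.** *If $y\ge0$, $\lambda>0$, $w\ge1$ and $(\sqrt y-\sqrt\lambda)^2\le w$, then $\psi_a(x,y)\le18w\frac y\lambda\psi_a(x,\lambda)$.*

*Proof.* Write $R=R_a(x)\in[1,x]$ and $d(y)=y+R(\sqrt x-\sqrt y)^2$. One of $\sqrt y$ and $|\sqrt x-\sqrt y|$ is at least $\sqrt x/2$, so $d(y)\ge R/4$. Hence $d(\lambda)\le2d(y)+4Rw\le18w\,d(y)$. ∎

### 3.1 Hellinger Distance and Planted Streams

Write $h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. We use the following standard facts (see [3]).

- The distance $h$ is a metric, and total variation distance is at most $\sqrt2h$.
- The square $h^2$ is jointly convex and does not increase under processing.
- If two joint laws give a variable the same marginal, then $h^2$ is the average of $h^2$ between the laws conditioned on that variable.
- $\mathbb E_X\,h^2(P_{Y|X},P_Y)\le I(X;Y)$.

Let $7\le N\le n/2$ and $t\le m$. Choose a uniformly random $N$-subset $S\subset[2N]$ and a uniformly random $i\in[2N]\setminus S$. We use two kinds of streams of length $t$.

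- In $\mathcal D_k^t$, the item $i$ is planted at a uniformly random set of $k$ positions. The other positions hold independent uniform elements of $S$.
- In $\mathcal D_*^t$, all positions hold independent uniform elements of $S\cup\{i\}$.

For a deterministic $p$-pass algorithm with space $s$, let $P_k^t$ and $P_*^t$ be the corresponding joint laws of $S$, $i$ and the final memory state.

**Proposition 7.**

(a) *For every $0\le k\le t$,*
$$h^2(P_k^t,P_0^t)=O\Big(ps\Big(\frac kN+\frac{Lk^2}t\Big)\Big).$$

(b) *Let $y=t/(N+1)$. If $k\ge1$ and $|k-y|\le y/L$, then*
$$h^2(P_k^t,P_*^t)=O\Big(\frac{L^2ps}N\Big(1+\frac{(k-y)^2}y\Big)\Big).$$

The proof is in the appendix. The laws include $S$ and $i$, so the bounds apply even to an observer who is later told the identity of the planted item.

## 4 Space Bounds and Zero-One Laws

### 4.1 Our Techniques

The algorithm is a form of the sample-and-hold method of Estan and Varghese [17]. It admits occurrences to a table at a rate of about $1/r^2$, so an item of frequency $x$ is admitted within roughly its first $r^2$ occurrences. The time of admission reveals the number of missed occurrences to within about $r$.

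An entry is evicted as soon as its count is inconsistent with every frequency of interest. An item of frequency $\lambda$ is admitted about $\lambda/r^2$ times, and each time it stays for about a $(\sqrt x-\sqrt\lambda)^{-2}$ fraction of the stream. The product of these two numbers, capped at $1$, is $\psi$ up to a constant. Testing successive candidates with the same counters is an idea from earlier heavy hitter algorithms for random streams [15, 8]. We pass from single items to sums by layered subsampling [20] and threshold sampling [16].

The lower bounds hide one heavy item among many light ones. With several passes, Proposition 7 says that the item cannot be found. With one pass, we apply the proposition to a prefix. The algorithm retains almost nothing about the planted item from that prefix, and the rest of the stream does not determine its count precisely enough.

### 4.2 Two Pass Algorithm

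Apart from the reporting rule, this subsection applies to both values of $a$. Let $\eta=\epsilon/4$. In Sections 4.2 and 4.3, $R_1$ is defined using $r_\eta$.

For an interval $I\subseteq[T]$, let $f_j(I)$ be the number of occurrences of $j$ in $I$. Call the order *mixed* if

$$\Big|\sqrt{f_j(I)}-\sqrt{f_j|I|/T}\Big|\le\sqrt L\quad\text{for all }j\text{ and }I.$$

By (2), a random order is mixed with high probability.

Partition $\{x\in[m]:g(x)>0\}$ into $O(L^2)$ *classes*. On each class $X$ we have $\gamma\le g(x)<2\gamma$ and $R\le R_a(x)<2R$, for powers of two $\gamma$ and $R$. In addition, either all elements of $X$ are at most $2L$, in which case $X$ is *small*, or none is. Put $\psi_X(y)=\max_{x\in X}\psi_a(x,y)$.

**Algorithm 1: Sieve$(X,J)$**, for a class $X$ and a set $J\subseteq[n]$.

Let $\rho=\min\{1,L^3/R\}$, and mark each occurrence independently with probability $\rho$. Keep a table of entries (item, position of admission, count). At position $u$, which holds item $j$:

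1. If $j$ is in the table, increment its count. Otherwise, if $j\in J$ and the occurrence is marked, insert $(j,u,1)$.
2. Unless $X$ is small, evict every entry $(j',b,c)$ for which no $x\in X$ satisfies $\big|\sqrt c-\sqrt{x(u-b+1)/T}\big|\le4\sqrt L$.

At the end, the sieve reports some pairs $(j,w)$ with $w>0$. A run is *correct* if every $j\in J$ with $f_j\in X$ is reported, and every reported pair has $|g(f_j)-w|\le\eta w$.

For $a=2$, the second pass counts the surviving items exactly and reports $(j,g(f_j))$ whenever $f_j\in X$. This is correct with high probability. Indeed, an item with $f_j\in X$ has a marked occurrence with high probability because $f_j\ge R$, and in a mixed order it is never evicted.

**Lemma 8.** *For fixed $f$ and $J$, with high probability the table always has $O\big(L^4(1+\sum_{j\in J}\psi_X(f_j))\big)$ entries.*

*Proof.* If $X$ is small and $y\ge1$, then $1/\psi_a(x,y)\le1+x^2\le5L^2$ for $x\in X$, and the bound follows.

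Otherwise, fix a position $u$ and let $d_j=\min_{x\in X}|\sqrt x-\sqrt{f_j}|$. In a mixed order, an entry $(j,b,c)$ that survives step $u$ has $d_j\sqrt{(u-b+1)/T}\le5\sqrt L$. So $j$ has a marked occurrence among the last $25LT/d_j^2$ positions up to $u$. Call such an occurrence *recent*. The expected number of recent occurrences of $j$ is at most $q_j=25L\rho f_j/d_j^2$.

Charge one entry to each item with $q_j>1$. Let $\mu$ be the sum of $q_j$ over the other items of $J$. The intervals that define recency are nested. If $k$ given occurrences have intervals of lengths $w_1\le\dots\le w_k$, they are all recent with probability

$$\prod_{l=1}^k\rho\,\frac{(w_l-l+1)_+}{T-l+1}\le\prod_{l=1}^k\frac{\rho w_l}T.$$

These items therefore have $k$ or more recent occurrences with probability at most $\mu^k/k!$. For $k=\lceil e^2\mu+L\rceil$, this is at most $e^{-L}$. A union bound over $u$ bounds the table size by $O(L+\sum_{j\in J}\min\{1,q_j\})$.

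Finally, if $x$ attains $d_j$, then $\rho\le2L^3/R_a(x)$, so $\min\{1,q_j\}\le100L^4\psi_a(x,f_j)$. ∎

**Lemma 9.** *Suppose that runs of the sieve are correct with high probability, and let $H\ge1$. There is an algorithm with space $O(\epsilon^{-2}L^{10}H)$ that succeeds with high probability on a random ordering of any $f$ satisfying*

$$\sum_j\psi_X(f_j)\le H\big(1+g(f)/\gamma\big)\quad\text{for every class }X.\tag{4}$$

*Proof.* Let $K=L^2/\eta^2$, and let $n'\in[n,2n)$ be a power of two. Draw $L$-wise independent variables $U_1,\dots,U_n$, uniform on $\{1/n',2/n',\dots,1\}$.

Use $O(L)$ guesses $G$ for the answer, starting at the least positive value of $g$ on $[m]$ and doubling up to $n\max_{[m]}g$. For each guess and each class, run the sieve with $J=\{j:U_j\le2K\gamma/G\}$. Abandon a guess if one of its tables exceeds $C'L^4KH$ entries, for a large constant $C'$. There are $O(L^3)$ tables and each entry takes $O(L)$ bits, which gives the space bound.

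Let $G$ be the smallest guess that was not abandoned, and output $0$ if there is none. Keep one weight $w_j$ for each item reported under $G$. Output $\sum_j\Phi_j(w_j)$, where

$$\Phi_j(w)=\max\{w,G/K\}\cdot\mathbf 1[U_j\le Kw/G].$$

If $g(f)=0$, correct runs report nothing and the output is $0$. Otherwise some guess $G^*$ has $G^*\le g(f)<2G^*$. For this guess, (4) gives

$$\mathbb E\sum_{j\in J}\psi_X(f_j)\le\min\{1,2K\gamma/G^*\}\,H\big(1+g(f)/\gamma\big)\le5KH.$$

By (3) and Lemma 8, $G^*$ is not abandoned, with high probability. Hence $G\le g(f)$.

Each $\Phi_j$ is nondecreasing, and reported weights lie in $(1\pm2\eta)g(f_j)$. Every item with $\Phi_j(g(f_j))>0$ is reported by the sieve of its own class. So the output lies between the two sums $E_\pm=\sum_j\Phi_j((1\pm2\eta)g(f_j))$.

Fix any guess $G\le g(f)$. We have $w-G/(Kn)\le\mathbb E\Phi_j(w)\le w$, and $\Phi_j(w)$ is either constant or confined to $[0,G/K]$. By (3), with high probability $E_\pm$ is within $2\eta g(f)$ of $(1\pm2\eta)g(f)$. A union bound over the guesses shows that the output lies in $(1\pm4\eta)g(f)$. ∎

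**Lemma 10.** *Every frequency vector satisfies (4) with $H=2\Lambda_a$. The frequency vector of a stochastic stream satisfies (4) with high probability with $H=O(L^2\bar\Lambda_a)$.*

*Proof.* By definition, $\psi_X(f_j)\le\Lambda_a(1/n+f_j/m+g(f_j)/\gamma)$. Summing over $j$ gives the first claim.

For the second, let $\lambda_j=\mathbb Ef_j$, and let $Z=(Z_j)$ have independent Poisson coordinates with these means. Then $f$ is distributed as $Z$ conditioned on $\sum_jZ_j=T$, an event of probability $\Omega(m^{-1/2})$. So it suffices to prove the claim for $Z$.

Lemma 6 and (2) give $\mathbb E\psi_X(Z_j)\le18L\psi_X(\lambda_j)+2e^{-L}$. By definition,

$$\psi_X(\lambda_j)\le\bar\Lambda_a\big(1/n+\lambda_j/m+\mathbb E\min\{1,g(Z_j)/\gamma\}\big).$$

By (2), with high probability,

$$\sum_j\psi_X(Z_j)\le2\sum_j\mathbb E\psi_X(Z_j)+2L\quad\text{and}\quad\sum_j\mathbb E\min\{1,g(Z_j)/\gamma\}\le2g(Z)/\gamma+2L.$$

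Combining these four inequalities gives (4). ∎

Given its frequency vector, a stochastic stream is in uniformly random order. So Lemmas 9 and 10 prove the two-pass upper bounds of Theorems 1 and 2.

### 4.3 One Pass Algorithm

Take $a=1$. Only the reporting rule changes. For an entry $(j,b,c)$ that survives to the end, let $\sigma=(b-1)/T$.

1. If $X$ is small, report $(j,g(c))$ when $c\in X$.
2. If $X$ is not small and $\rho=1$, report $(j,g(c))$ when $c\in X$ and $\sigma c\le L$.
3. If $\rho<1$, let $F=\{z\in[m]:z\ge c,\ |\sqrt{z-c}-\sqrt{\sigma z}|\le\sqrt L\}$. If some $x\in X$ has $|z-x|<r_\eta(x)$ for all $z\in F$, report $(j,g(x))$.

**Lemma 11.** *With this rule, a run is correct with high probability.*

*Proof.* Assume that the order is mixed.

*Case 1.* Here $\rho=1$ and nothing is evicted, so $c=f_j$.

*Case 2.* An item of $J$ with $f_j\in X$ is admitted at its first occurrence and never evicted. So $c=f_j$. Since $f_j([1,b-1])=0$, we also have $\sigma c\le L$, and the item is reported.

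Conversely, suppose that $(j,b,c)$ is reported. Then $c>2L$, so $\sigma\le1/2$. Mixing on $[b,T]$ gives

$$\sqrt{1-\sigma}\,\big|\sqrt{f_j}-\sqrt c\big|\le\sqrt L+\sigma\sqrt c\le2\sqrt L.$$

Thus $|\sqrt{f_j}-\sqrt c|\le3\sqrt L$. It follows that $j$ passes the eviction test on every interval, with witness $x=c$. So $j$ was never evicted, and $c=f_j$.

*Case 3.* Mixing on $[1,b-1]$ says that $f_j\in F$, so every reported weight is accurate.

Now let $j\in J$ have frequency $x\in X$. Here $L^3<R\le x$. With probability at least $1-e^{-L}$, one of the first $\lceil R/L^2\rceil$ occurrences of $j$ is marked. Then $j$ survives with $x-c\le R/L^2$. Mixing gives $\sigma x\le2R/L^2+2L\le4R/L^2$, and in particular $\sigma\le1/2$.

Every $z\in F$ satisfies $|(1-\sigma)z-c|\le2\sqrt{L\sigma z}+L$. Apply this to both $z$ and $x$, and put $\Delta=|z-x|$. We obtain

$$\Delta/2\le4\sqrt{L\sigma x}+2\sqrt{L\Delta}+2L.$$

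Hence $\Delta=O(\sqrt{L\sigma x}+L)=O(\sqrt{R/L})$. Since $L$ is large, $\Delta<\sqrt R\le r_\eta(x)$, so $j$ is reported. ∎

Together with Lemmas 9 and 10, this proves the one-pass upper bounds.

### 4.4 The Hard Instance

In Sections 4.4–4.6, $R_1$ is defined using $r_{4\epsilon}$. Fix $x$, $\lambda$ and $a$, and write

$$R=R_a(x),\qquad\kappa=\frac x\lambda(\sqrt x-\sqrt\lambda)^2,\qquad\psi=\psi_a(x,\lambda)=\frac1{1+\kappa R/x}.$$

Let $N=\lfloor c_0\epsilon\bar A(x,\lambda)\rfloor$ for a small absolute constant $c_0$. Since $s\ge1$, it suffices to rule out algorithms with

$$ps\le N\psi/L^5,\tag{5}$$

where $p=1$ if $a=1$. Assume (5). Then $N\ge L^5/\psi$. Also $\lambda/\psi\ge\lambda+(\sqrt x-\sqrt\lambda)^2\ge x/2$, so $N\lambda\ge L^5x/2$. We use streams of length

$$T=x+\lceil N\lambda\rceil\le2N\lambda\le m.$$

An algorithm for either model succeeds with probability at least $2/3$ on each of $\mathcal D_*^T$ and $\mathcal D_z^T$ for $0\le z<T$. In the random-order model, this holds because these distributions are invariant under reordering. In the stochastic model, condition on $(S,i)$. Then $\mathcal D_*^T$ is a stochastic stream. The distribution $\mathcal D_z^T$ is a stochastic stream with mass $z/T$ on $i$, conditioned on $f_i=z$. Since $z$ is the mode of $f_i$, this event has probability at least $1/(2m)$, so the error probability is at most $1/5$.

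The distance bounds below hold for each value of the algorithm's random string. They therefore apply to the output of a randomized algorithm.

**Lemma 12.** *Let $N'\in\{N,N+1\}$ and $|T'-N'\lambda|\le\sqrt{N\lambda}$. For $T'$ independent uniform samples from $N'$ items, $g(f)\le\epsilon g(x)/10$ with probability at least $0.99$.*

*Proof.* For each of the items,

$$\Pr(f_j=z)=\Pr(Z_\lambda=z)\,\frac{\Pr(Z_{(N'-1)\lambda}=T'-z)}{\Pr(Z_{N'\lambda}=T')}=O\big(\Pr(Z_\lambda=z)\big).$$

So $\sum_j\min\{1,g(f_j)/g(x)\}$ has mean $O(N/\bar A(x,\lambda))=O(c_0\epsilon)$. By Markov's inequality it is at most $\epsilon/10$ with probability $0.99$. In that event no term is truncated. ∎

Let $C_1$ be a large absolute constant, fixed before $C_0$. Consider a length $t=\theta T$ with $\theta\le1$ and $1\le\theta x\le2C_1R$. Then $1+\theta\kappa=O(1/\psi)$. Call an integer $k\ge0$ *typical* if $|k-\theta x|\le100\sqrt{\theta x}$.

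We say that we are in the *near case* if $|x-\lambda|<\lambda/(4L)$ and $\theta x>L^3$, and in the *far case* otherwise.

**Lemma 13.** *Let $P=P_*^t$ in the near case and $P=P_0^t$ in the far case. Then $h^2(P_k^t,P)=O(1/L)$ for every typical $k$.*

*Proof.* In the far case,

$$\theta x(1+x/\lambda)=O(L^3/\psi).\tag{6}$$

To see this, first suppose that $|x-\lambda|\ge\lambda/(4L)$. Then $x+\lambda=O(L^2(\sqrt x-\sqrt\lambda)^2)$, so the left side is $O(L^2\theta\kappa)$. Otherwise $x\le2\lambda$ and $\theta x\le L^3$, and (6) is immediate.

Since $k=O(\theta x)$ and $t\ge\theta N\lambda$, Proposition 7(a) bounds $h^2$ by $O\big(\frac{Lps}N\theta x(1+x/\lambda)\big)$. By (5) and (6), this is $O(1/L)$.

In the near case, $|T/(N+1)-x|\le|x-\lambda|+1$. So $y=t/(N+1)$ is at least $0.9\theta x$, and

$$|k-y|\le\theta|x-\lambda|+1+100\sqrt{\theta x}\le y/L.$$

Also $\kappa=\Theta((x-\lambda)^2/x)$, so $1+(k-y)^2/y=O(1+\theta\kappa)=O(1/\psi)$. Now apply Proposition 7(b) and (5). ∎

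### 4.5 Multi-Pass Lower Bounds

Let $a=2$, let $p\ge1$ be arbitrary, and take $\theta=1$. The reference distribution is $\mathcal D_0^T$ in the far case and $\mathcal D_*^T$ in the near case.

Lemma 12 applies to the reference distribution in both cases.

- In the far case, (6) gives $x^2/\lambda\le N/4$. So $|T-N\lambda|\le x+1\le\sqrt{N\lambda}$.
- In the near case, $(x-\lambda)^2/\lambda=O(1/\psi)$, which is at most $N/4$. So $|T-(N+1)\lambda|\le|x-\lambda|+1\le\sqrt{N\lambda}$.

On the reference distribution, the output is therefore below $g(x)/2$ with probability at least $2/3-0.01$. On $\mathcal D_x^T$ we have $g(f)\ge g(x)$, so the output exceeds $g(x)/2$ with probability at least $2/3$. But by Lemma 13 the two output laws are within $O(L^{-1/2})$ in total variation. This contradiction proves $ps=\Omega(\epsilon L^{-5}\bar\Lambda_2)$ in both models.

### 4.6 One Pass Lower Bounds

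Let $a=p=1$ and $r=r_{4\epsilon}(x)$. If $r^2\ge x/(4C_1)$, then $\psi_1(x,\lambda)=O(\psi_2(x,\lambda))$, and Section 4.5 already gives the required bound.

Otherwise $R=r^2$. Choose $x'$ with $|x'-x|=r$ and $|g(x')-g(x)|>4\epsilon g(x)$. For $z\in\{x,x'\}$, we have $|T-z-N\lambda|\le r+1\le\sqrt{N\lambda}$. By Lemma 12, on $\mathcal D_z^T$,

$$g(z)\le g(f)\le g(z)+\epsilon g(x)/10$$

with probability at least $0.99$. The $(1\pm\epsilon)$-approximations of these two ranges are disjoint. So the output laws for $z=x$ and $z=x'$ are at total variation distance at least $1/3-0.02$. We show that they are in fact closer.

Let $t=\lceil C_1r^2T/x\rceil$ and $\theta=t/T$. Then $C_1r^2\le\theta x\le2C_1r^2$ and $\theta\le1/2$. Let $Y_z$ be the number of planted positions after position $t$ in $\mathcal D_z^T$.

Given $Y_z$, the prefix of length $t$ has law $\mathcal D_{z-Y_z}^t$. The count $z-Y_z$ has mean within $r$ of $\theta x$ and variance at most $2\theta x$, so it is typical with probability at least $0.99$. By Lemma 13, the joint law of

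$$(Y_z,\ S,\ i,\ \text{memory state after position }t)$$

is within $0.01+O(L^{-1/2})$ of $\mathrm{law}(Y_z)\otimes P$. The law $P$ is the same for both values of $z$.

Given this tuple, the law of the rest of the stream depends only on $(Y_z,S,i)$, and not on $z$. It remains to compare $Y_x$ with $Y_{x'}$.

For $z$ between $x$ and $x'$, the variable $Y_z$ is hypergeometric with variance $\Omega(\theta x)=\Omega(C_1r^2)$. The ratio $\Pr(Y_{z+1}=k)/\Pr(Y_z=k)$ is proportional to $(t-z+k)/(z+1-k)$, which increases with $k$. Planting one more position couples the variables so that $Y_z\le Y_{z+1}\le Y_z+1$. Hence their total variation distance is

$$\max_k\big(\Pr(Y_{z+1}>k)-\Pr(Y_z>k)\big)\le\max_k\Pr(Y_z=k)=O\Big(\frac1{r\sqrt{C_1}}\Big).$$

Summing over $r$ steps gives at most $0.01$ when $C_1$ is large. The two output laws are thus within $0.03+O(L^{-1/2})$, a contradiction. This completes the proof of Theorem 1. ∎

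### 4.7 Zero-One Law Proofs

*Proof of Theorem 2.* Only the comparison of $\Lambda_a$ with $\bar\Lambda_a$ remains. Given $y\in[m]$, choose $\lambda\ge1$ whose window contains $y$ and has $g\le Dg(y)$. Each of $y$ and $\lambda$ is at most $4L$ times the other. By (2),

$$\mathbb E\min\{1,g(Z_\lambda)/g(x)\}\le Dg(y)/g(x)+1/n.$$

Hence $A(x,y)\le4LD\,\bar A(x,\lambda)$. Lemma 6 gives $\psi_a(x,y)\le72L^2\psi_a(x,\lambda)$. ∎

For the two laws, take $m=n$ and let $L$ be a sufficiently large multiple of $\ln n$.

*Proof of Theorem 3.* Condition (1) gives $\Lambda_a=n^{o(1)}$, and hence tractability. Applied to $x\in[y,y+\sqrt y\ln y]$, it also shows that $g$ is notch-free.

Conversely, let $g$ be notch-free and tractable. If $\ln y\ge10\sqrt L$, the interval in the definition of notch-free contains a window that starts or ends at $y$. If $\ln y<10\sqrt L$, then $y=n^{o(1)}$, and polynomial boundedness gives $g\le n^{o(1)}g(y)$ on the window of $y$. Thus $D=n^{o(1)}$, and Theorem 2 gives $\Lambda_a=n^{o(1)}$.

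Given $x$ and $y$, choose $n$ polynomial in $x+y$ and large enough that $A(x,y)=g(x)/g(y)$. This gives (1). ∎

*Proof of Theorem 4.* Write $\bar g(\lambda)=\mathbb E\,g(Z_\lambda)$. By Theorem 1, tractability is equivalent to $\bar\Lambda_a=n^{o(1)}$, for every fixed $\epsilon$. For $\lambda\ge1$ and a suitable $n$ polynomial in $x+\lambda$, we have $\bar A(x,\lambda)\ge g(x)/\bar g(\lambda)$. This proves necessity.

For sufficiency, first let $1\le\lambda\le n$. Every positive $z$ in the window of $\lambda$ has $\psi_a(z,\lambda)\ge1/(5L^2)$. The condition therefore gives $g(z)\le\omega\bar g(\lambda)$ on the window, for some $\omega=n^{o(1)}$. By (2), the Cauchy–Schwarz inequality and polynomial boundedness, the window contributes at least half of $\bar g(\lambda)$. Hence

$$\mathbb E\min\{g(x),g(Z_\lambda)\}\ge\tfrac12\min\{\bar g(\lambda),\,g(x)/\omega\}.$$

So $\bar A(x,\lambda)\le2\max\{\omega,g(x)/\bar g(\lambda)\}$, and $\bar A(x,\lambda)\psi_a(x,\lambda)\le n^{o(1)}$.

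For $\lambda>n$ we have $\bar A<1$. For $\lambda<1$, the event $Z_\lambda=1$ gives $\bar A(x,\lambda)\le\frac e\lambda\max\{1,g(x)/g(1)\}$, and Lemma 6 gives $\psi_a(x,\lambda)\le18\lambda\psi_a(x,1)$. The condition at $y=1$ finishes the proof. ∎

*Proof of Corollary 5.* The function $g$ is notch-free, so Theorem 3 applies. Condition (1) with $a=2$ implies

$$g(x)\le\omega(x)\omega(y)\,x(1+x/y)\,g(y)$$

for some nondecreasing $\omega(x)=x^{o(1)}$. Let $\varphi(x)=\inf_{y\ge1}\omega(y)g(y)(1+x/y)$. This function is concave and nondecreasing. It satisfies $\varphi(x)\le2\omega(x)g(x)$ and $g(x)\le\omega(x)x\varphi(x)$.

Conversely, a nonnegative concave nondecreasing function has $\varphi(x)\le\max\{1,x/y\}\varphi(y)$. So the two bounds give $g(x)/g(y)\le(x+y)^{o(1)}x\max\{1,x/y\}$. This implies (1) when $x/y\notin[1/4,4]$, and the hypothesis covers the other pairs. ∎

**The examples of Section 1.1.** Each is within a constant factor of a monotone function, so $D=L^{O(1)}$. Pairs with $x/y\in[1/4,4]$ contribute $O(1)$ to $\Lambda_a$. For all other pairs, $\psi_a(x,y)=\Theta(\min\{1,y/x\}/R_a(x))$.

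Let $g(x)=x^{3/2+\frac12\sin\vartheta}$, where $\vartheta=2\ln\ln x$ and $g(1)=1$. The derivative of $\ln g$ with respect to $\ln x$ is $\frac32+\frac12\sin\vartheta+\cos\vartheta\in[0.38,2.62]$. So $g$ is increasing and $R_1(x)=\Theta(x)$. Since $x\le g(x)\le x^2$, we get $\Lambda_1=O(1)$. On the other hand, the derivative exceeds $2.3$ on infinitely many intervals $[x,x^{1.28}]$, namely where $\vartheta\bmod2\pi\in[0,1/2]$. So $g$ is slow-dropping but not slow-jumping, and the multi-pass lower bound of [10] applies.

For $g(x)=x^q(2+\sin x^\beta)$ and small fixed $\epsilon$, we have $r_\epsilon(x)=\Theta(x^{1-\beta})$. For $y<x/4$,

$$\frac{g(x)}{g(y)}\psi_1(x,y)=\Theta\big((x/y)^{q-1}x^{-\min\{1,2-2\beta\}}\big).$$

This is bounded if $q+2\beta\le3$, and otherwise it grows polynomially at $y=1$. For $q=2$ and $\beta=1$, the parameter $\Lambda_1$ is of the order of $\max_{y\le x}\min\{n,m/y,(x/y)^2\}\,y/x=\Theta(\sqrt{\min\{n,m\}})$.

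For $g(x)=x^{-q}$, we have $R_a(x)=\Theta(x)$. The maximum is attained, up to a constant, at $x=1$. There it equals $\max_y\min\{n,m/y,y^q\}=\Theta(\min\{n,m^{q/(1+q)}\})$.

## 5 Functions with Notches

The notch-free hypothesis cannot be removed from Theorem 3. Let $g(x)$ be the reciprocal of the largest power of two dividing $x$. This function is tractable in every order [10], but it violates (1) at $y=2^k$ and $x=y+1$. A stream can place many frequencies exactly at the bottom of a notch, and counting modulo $y$ then cancels all of them.

This cannot happen in a stochastic stream. There the frequencies of the background items fluctuate by about $\sqrt y$, which is why Theorems 1 and 4 have no exceptional class.

For functions with notches, Theorem 2 places the random-order complexity between $\bar\Lambda_a$ and $\Lambda_a$, and we have not determined it. We also leave open the exact dependence on $\epsilon$, the case of unknown stream length, and the stochastic model with constant error probability.

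## References

1. N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. STOC 1996.
2. A. Andoni, A. McGregor, K. Onak, R. Panigrahy. Better bounds for frequency moments in random-order streams. arXiv, 2008.
3. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
4. B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC 2010.
5. M. Bellare, J. Rompel. Randomness-efficient oblivious sampling. FOCS 1994.
6. M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, J. Zhang. A new information complexity measure for multi-pass streaming with applications. STOC 2024. arXiv:2403.20283.
7. M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.
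8. M. Braverman, S. Garg, D. P. Woodruff. The coin problem with applications to data streams. FOCS 2020.
9. V. Braverman, S. R. Chestnut. Universal sketches for the frequency negative moments and other decreasing streaming sums. APPROX/RANDOM 2015. arXiv:1408.5096.
10. V. Braverman, S. R. Chestnut, D. P. Woodruff, L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. PODS 2016. arXiv:1601.07473.
11. V. Braverman, R. Ostrovsky. Zero-one frequency laws. STOC 2010.
12. V. Braverman, E. Viola, D. P. Woodruff, L. F. Yang. Revisiting frequency moment estimation in random order streams. ICALP 2018. arXiv:1803.02270.
13. A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. STOC 2008.
14. M. Crouch, A. McGregor, G. Valiant, D. P. Woodruff. Stochastic streams: sample complexity vs. space complexity. ESA 2016.
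15. E. D. Demaine, A. López-Ortiz, J. I. Munro. Frequency estimation of internet packet streams with limited space. ESA 2002.
16. N. Duffield, C. Lund, M. Thorup. Learn more, sample less: control of volume and variance in network measurement. IEEE Trans. Inform. Theory, 2005.
17. C. Estan, G. Varghese. New directions in traffic measurement and accounting. SIGCOMM 2002.
18. S. Guha, A. McGregor. Space-efficient sampling. AISTATS 2007.
19. W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
20. P. Indyk, D. P. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.
21. T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX/RANDOM 2009.
22. S. Lovett, J. Zhang. Streaming lower bounds and asymmetric set-disjointness. FOCS 2023. arXiv:2301.05658.
23. S. Pettie, D. Wang. A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.
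24. D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.
25. D. P. Woodruff, S. Zhou. Separations for estimating large frequency moments on data streams. ICALP 2021. arXiv:2105.03773.

## Appendix: Lower Bound for Planted Streams

We prove Proposition 7. Fix a deterministic algorithm, and partition the positions into intervals, called *blocks*. Let $\Pi$ list the memory states at the ends of all blocks in all passes. Let $\Pi_b$ be the part of $\Pi$ at the two ends of block $b$. It has at most $2ps$ bits.

The streams with a given value of $\Pi$ form a product set, and the factor for block $b$ depends only on $\Pi_b$. The next inequality is due to Jayram [21]. It was used in this form, with distributions as inputs, in [7].

**Lemma 14.** *Let the blocks be independent, and let each block $b$ have two possible laws $\mu_b$ and $\nu_b$. Let $Q_E$ be the law of $\Pi$ when exactly the blocks in the set $E$ use $\nu_b$. Then*

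$$h^2(Q_\emptyset,Q_{\rm all})\le4\sum_bh^2(Q_\emptyset,Q_{\{b\}}).$$

*The $b$th term is unchanged if $\Pi$ is replaced by $\Pi_b$.*

*Proof.* Add empty blocks so that their number $B$ is a power of two. The product structure gives the cut-and-paste identity $h(Q_{\{b\}},Q_{\{b'\}})=h(Q_\emptyset,Q_{\{b,b'\}})$. Since $h$ is a Euclidean distance,

$$B\sum_bh^2(Q_\emptyset,Q_{\{b\}})\ge\sum_{b<b'}h^2(Q_{\{b\}},Q_{\{b'\}})=\sum_{b<b'}h^2(Q_\emptyset,Q_{\{b,b'\}}).$$

Split the pairs into $B-1$ perfect matchings. Apply induction to each matching, treating a pair as one factor. The total loss is a factor no smaller than $\prod_{j\ge1}(1-2^{-j})>1/4$.

The last claim holds because $Q_\emptyset$ and $Q_{\{b\}}$ differ only in a factor that depends on $\Pi_b$. ∎

### A.1 One Occurrence Outside the Background

**Lemma 15.** *Fix a block $b$ of length $\ell\le N/2$ in $\mathcal D_0^t$. Overwriting a uniformly random position of this block by $i$ changes the law of $(S,i,\Pi_b)$ by $h^2=O(ps/\ell)$.*

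*Proof.* Call the two experiments *null* and *planted*.

**Step 1: the pattern of repetitions.** The *pattern* of the block is the partition of its positions according to equality of items. It is independent of $(S,i)$ in both experiments. For a pattern with $d$ parts, of which $\sigma$ are singletons, the ratio of planted to null probability is

$$\xi=\frac\sigma\ell\cdot\frac N{N-d+1}.$$

Changing one item changes $\xi$ by $O(1/\ell)$. By the Efron–Stein inequality, $\xi$ has null variance $O(1/\ell)$. So the two laws of the pattern are at $h^2=O(1/\ell)$.

The planted expectation of $1/\sigma$ is at most $2/\ell$, because $\xi/\sigma\le2/\ell$. By the triangle inequality, it now suffices to prove a bound of $O(ps/\sigma)$ for each fixed pattern with $\sigma\ge1$.

Fix such a pattern. In the null experiment, its parts receive distinct uniformly random elements of $S$. The planted experiment does the same, and then overwrites a uniformly random singleton by $i$.

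**Step 2: independent triples.** Start from the null experiment. Let $v_1,\dots,v_\sigma$ be the items at the singletons. Choose at random distinct $v'_1,\dots,v'_\sigma\in S$ that are absent from the block, and distinct $u_1,\dots,u_\sigma\in[2N]\setminus S$.

Let $V$ record each unordered triple $\{u_e,v_e,v_e'\}$, the elements of $S$ outside the triples, and the items in the non-singleton parts. Number the elements of each triple $1,2,3$ in increasing order. Given $V$, the pairs $(u_e,v_e)$ are independent, and each is uniform over the six ordered pairs of distinct elements of its triple.

Given $V$, the vector $u$ determines $S$, and hence the law of the stream outside the block. The vector $v$ determines the block. Therefore

$$\Pr(\Pi_b=\pi\mid V,u,v)=\alpha(\pi,u)\,\beta(\pi,v)$$

for nonnegative functions $\alpha,\beta$ that depend on $V$. The same formula describes the run when some $v_e$ is set equal to $u_e$.

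Choose $e\in[\sigma]$ uniformly and put $i=u_e$. Then $i$ is uniform outside $S$, and the planted experiment is obtained by setting $v_e=u_e$.

**Step 3: information.** We use the conditioning of [4] and the cut-and-paste argument of [3]. Let $\Gamma=(V,e,u_{<e},v_{>e})$. Given $\Gamma$, the vectors $u_{>e}$ and $v_{<e}$ and the pair $(u_e,v_e)$ are mutually independent.

For $j,k\in\{1,2,3\}$, let $\bar\alpha_j$ be the average of $\alpha$ over $u_{>e}$ with $u_e=j$. Let $\bar\beta_k$ be the average of $\beta$ over $v_{<e}$ with $v_e=k$. Each product $Q_{jk}=\bar\alpha_j\bar\beta_k$ is a probability law for $\Pi_b$.

In the null experiment, $u_e$ is independent of $v_{<e}$ given $(V,u_{<e},v_{\ge e})$. So

$$\sum_eI(\Pi_b;u_e\mid V,u_{<e},v_{\ge e})\le\sum_eI(\Pi_b;u_e\mid V,u_{<e},v)=I(\Pi_b;u\mid V,v)\le2ps.$$

Symmetrically, $\sum_eI(\Pi_b;v_e\mid V,u_{\le e},v_{>e})\le2ps$. Hence two off-diagonal laws $Q_{jk}$ in the same row or column are at expected $h^2=O(ps/\sigma)$. Such moves connect all six off-diagonal laws:

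$$12,\ 13,\ 23,\ 21,\ 31,\ 32.$$

The product form gives $h(Q_{11},Q_{23})=h(Q_{13},Q_{21})$, and likewise for $Q_{22}$ and $Q_{33}$. By the triangle inequality, any two of the nine laws are at expected $h^2=O(ps/\sigma)$.

**Step 4: revealing $S$ and $i$.** Both are functions of $(\Gamma,u)$, which has the same law in the two experiments. Condition on $(\Gamma,u)$, and say that $u_e=j$. The planted law of $\Pi_b$ is $\alpha(\cdot,u)\bar\beta_j$. The null law is the average of $\alpha(\cdot,u)\bar\beta_k$ over $k\ne j$. By convexity, their squared distance is at most the average over $k\ne j$ of

$$\frac12\sum_\pi\alpha(\pi,u)\Big(\sqrt{\bar\beta_j(\pi)}-\sqrt{\bar\beta_k(\pi)}\Big)^2.$$

This expression is linear in $\alpha$. Its average over $u_{>e}$ is therefore exactly $h^2(Q_{jj},Q_{jk})$, and Step 3 finishes the proof. ∎

*Proof of Proposition 7(a).* Following Lovett and Zhang [22], we choose the blocks to isolate the planted positions. Starting from $[t]$, split an interval into nearly equal halves whenever it contains at least two planted positions, or contains one and is longer than $N/2$.

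Condition on the final partition and on which blocks are occupied. This information is independent of $(S,i)$. Given it, the planted positions are independent and uniform in their blocks. Apply Lemma 14 for fixed $(S,i)$, average, and use Lemma 15:

$$h^2(P_k^t,P_0^t)=O(ps)\cdot\mathbb E\sum_{b\text{ occupied}}\frac1{\ell_b},$$

where $\ell_b$ is the length of block $b$.

An occupied block other than $[t]$ has a parent of length at most $3\ell_b$. That parent is longer than $N/2$ or contains another planted position. So, for the block containing the planted position $w$,

$$\frac1{\ell_b}\le\frac1t+\frac6N+\sum_{w'\ne w\text{ planted}}\frac3{|w-w'|}.$$

Two distinct uniformly random positions have $\mathbb E|w-w'|^{-1}=O(L/t)$. Summing over the $k$ planted positions gives the claim. ∎

### A.2 A Frequency Close to the Background

*Proof of Proposition 7(b).* Condition on $S\cup\{i\}$, so that $i$ is uniform among $N+1$ known items. Let $\zeta=(k-y)/y$ and $\delta=1/(N+1)$. Split the stream into

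$$B=2+\lceil Ly\zeta^2\rceil$$

nearly equal blocks. Since $y\ge1/2$ and $|\zeta|\le1/L$, we have $B\le3+y\le t$. Each block has length $\ell\le\min\{2t/B,2t/3\}$.

Let $k_b$ be the number of planted positions in block $b$ under $\mathcal D_k^t$. For the block under consideration, let $M_j$ be the number of occurrences of $j$ in it. Given $i$ and all the $k_b$, the blocks are independent, and block $b$ has its $\mathcal D_*^t$ law conditioned on $M_i=k_b$. Lemma 14 and convexity give

$$h^2(P_k^t,P_*^t)\le4\sum_b\mathbb E\,\chi_b(k_b),\qquad\chi_b(z)=\mathbb E_i\,h^2\big(\mathrm{law}(\Pi_b\mid M_i=z),\ \mathrm{law}(\Pi_b)\big)\le1,$$

where the laws on the right are taken under $\mathcal D_*^t$.

We first bound the mean of $\chi_b$ under the law $\mu=\mathrm{Bin}(\ell,\delta)$ of $M_i$. Writing $\mathsf H$ for entropy and $M=(M_j)$,

$$\mathbb E_\mu\chi_b\le\delta\sum_jI(\Pi_b;M_j)\le\delta\Big(I(\Pi_b;M)+\sum_j\mathsf H(M_j)-\mathsf H(M)\Big).$$

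The entropy difference is the least relative entropy of $M$ with respect to a product law. It is $O(L)$, because $M$ is a vector of independent Poisson variables conditioned on an event of probability $\Omega(\ell^{-1/2})$. Thus $\mathbb E_\mu\chi_b=O(Lps/N)$.

Next we compare the law of $k_b$ with $\mu$. Let $\nu=\mathrm{Bin}(\ell,k/t)$. Since $\ell\le2t/3$ and $k/t\le1/2$,

$$\Pr(k_b=z)=\nu(z)\,\frac{\Pr(\mathrm{Bin}(t-\ell,k/t)=k-z)}{\Pr(\mathrm{Bin}(t,k/t)=k)}=O(\nu(z)).$$

We have $k/t=\delta(1+\zeta)$. Using $(1+w)^L\le1+Lw+L^2w^2$ for $|w|\le1/L$,

$$\mathbb E_\mu(\nu/\mu)^L=\Big[\delta(1+\zeta)^L+(1-\delta)\Big(1-\frac{\delta\zeta}{1-\delta}\Big)^L\Big]^\ell\le\exp(2\ell\delta L^2\zeta^2)\le e^{4L}.$$

The last step uses $\ell\delta\le2y/B$.

Hölder's inequality, $\chi_b\le1$ and $N^{1/L}\le e$ now give

$$\mathbb E_\nu\chi_b\le e^4(\mathbb E_\mu\chi_b)^{1-1/L}=O(Lps/N).$$

Summing over the $B=O(L(1+y\zeta^2))$ blocks proves the claim. ∎
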